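# Sharp residual counts for the shrinking projection method with arbitrary errors in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterates of the shrinking projection method on a bounded set can have residual at least $\varepsilon$ when the projection errors are unrestricted. For mappings of type (P) in a smooth and strictly convex space of dimension $d\ge2$, the worst case has order $\varepsilon^{-(d+1)/2}$. For mappings of types (Q) and (R) in $\ell_p^d$, $1<p<\infty$, it has order $\varepsilon^{-\max\{(d+1)/2,\,pd/4\}}$. Thus the three types have the same worst-case order in $\ell_p^d$ exactly when $p\le 2+2/d$. The lower bounds are attained by resolvents of convex functions, with errors that are uniformly small and tend to zero.

*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 47H09, 52A27.

*Key Words and Phrases.* Shrinking projection method, nonsummable errors, type (P), type (Q), type (R), worst-case complexity.

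## 1. Introduction

Let $C$ be a subset of a real Banach space $E$ and let $T:C\to E$ have a fixed point. The shrinking projection method of Takahashi, Takeuchi and Kubota [10] builds sets $C=C_1\supset C_2\supset\cdots$ containing the fixed point set $F(T)$, and obtains $x_{n+1}$ by projecting a given point $u$ onto $C_{n+1}$. Kimura [9] allowed nonsummable errors in these projections. Ibaraki and Kimura [6] applied this idea to three Banach space versions of firmly nonexpansive mappings, known as types (P), (Q) and (R). For the generalized projection the following result holds; the terminology is explained in Section 2.

**Theorem 1.1** (Ibaraki–Kajiba [5]). *Suppose that $E$ is smooth and uniformly convex, $C$ is bounded, closed and convex, and $T$ is of type (P) with $F(T)\ne\varnothing$. Every run $\{x_n\}$ with errors $\{\delta_n\}$ satisfies*
$$\limsup_{n\to\infty}\|x_n-Tx_n\|\le g^{-1}\Big(\limsup_{n\to\infty}\delta_n\Big),$$
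*where $g$ is a modulus of uniform convexity of $\|\cdot\|^2$ on a ball containing $C$.*

The corresponding bounds in [5] for types (Q) and (R) are compositions of three and five moduli. Ibaraki and Saejung [7] improved and extended these results to cutter type mappings. Takeuchi [11] and Ibaraki [4] proved convergence theorems for a variant with allowable ranges. These results concern the limiting behavior of the iterates.

In infinite dimensions, a persistent error can leave a persistent residual. Indeed, for $T=0$ and $u=0$ in $\ell_2$, the sequence $x_n=\sqrt\delta\,e_n$ is a run with errors $\delta$. In finite dimensions, the compactness argument familiar from Kelley's cutting plane method [8] rules this out, but gives no sharp rate. This suggests a question: *how long can errors delay the method, and does the answer depend on the type of the mapping?*

We answer it for type (P) in every smooth and strictly convex space of finite dimension $d\ge2$, and for types (Q) and (R) in $\ell_p^d$. Put
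$$\kappa=\frac{d+1}{2},\qquad \alpha(p,d)=\max\Big\{\frac{d+1}{2},\frac{pd}{4}\Big\}.$$
On a bounded set, the number of residuals of size at least $\varepsilon$ is $O(\varepsilon^{-\kappa})$ for type (P) and $O(\varepsilon^{-\alpha(p,d)})$ for types (Q) and (R), whatever the errors are (Theorems 3.1 and 4.1). Both orders are attained under any fixed positive error tolerance (Theorem 5.1). To our knowledge, neither these orders nor the transition at $p=2+2/d$ has been established before.

Our starting point is the passage to an outer parallel body, which Dudley [3] and Bronshtein and Ivanov [2] used in polyhedral approximation. For types (Q) and (R) we replace the Euclidean ball in that construction by a sum of balls of different dimensions. At $p=2+2/d$, a further argument based on monotonicity removes a logarithmic loss.

## 2. Preliminaries

Let $E$ be smooth, with normalized duality mapping $J$. Write $B_r=\{x:\|x\|\le r\}$ and $V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Following [1], a mapping $T:C\to E$ has one of the three types if the expression in the middle column below is nonnegative for all $x,y\in C$.

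| Type | Defining expression | Cut $H(x)$: the points $z$ with |
|---|---|---|
| (P) | $\langle Tx-Ty,J(x-Tx)-J(y-Ty)\rangle$ | $\langle Tx-z,J(x-Tx)\rangle\ge0$ |
| (Q) | $\langle Tx-Ty,(Jx-JTx)-(Jy-JTy)\rangle$ | $\langle Tx-z,Jx-JTx\rangle\ge0$ |
| (R) | $\langle (x-Tx)-(y-Ty),JTx-JTy\rangle$ | $\langle x-Tx,JTx-Jz\rangle\ge0$ |

A *run* is an infinite sequence with $x_1\in C_1=C$ and
$$x_{n+1}\in C_{n+1}=C_n\cap H(x_n).$$
Every cut contains $F(T)$, so runs exist if $F(T)\neq\varnothing$. A run has *errors* $\{\delta_n\}$ with respect to $u\in E$ if
$$V(x_{n+1},u)\le\inf_{z\in C_{n+1}}V(z,u)+\delta_{n+1},$$
where the arguments of $V$ are interchanged for type (R). These are the schemes of [5]. Our upper bounds do not use this last condition. We put
$$\varepsilon_n=\|x_n-Tx_n\|,\qquad N(\varepsilon)=\#\{n:\varepsilon_n\ge\varepsilon\}.$$

Suppose that $E$ is also reflexive and strictly convex. For a maximal monotone operator $A\subset E\times E^*$ and $\lambda>0$, the resolvents $P_\lambda=(I+\lambda J^{-1}A)^{-1}$ and $Q_\lambda=(J+\lambda A)^{-1}J$ are single-valued on $E$. They have types (P) and (Q), respectively, and fixed point set $A^{-1}0$; see [1]. By the definitions, the substitutions $T\mapsto JTJ^{-1}$, $x_n\mapsto Jx_n$ and $u\mapsto Ju$ interchange types (Q) and (R) between $E$ and $E^*$, and preserve runs and errors.

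Throughout, $d\ge2$. We write $x(i)$ for the coordinates of $x\in\mathbb R^d$ and $|x|$ for its Euclidean norm. Let $U_k$ be the Euclidean unit ball of $\operatorname{span}\{e_1,\dots,e_k\}$, and let $h_M(\nu)=\sup_{g\in M}\langle g,\nu\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on the finite-dimensional space under consideration.

**Lemma 2.1.** *Let $L_1\ge\dots\ge L_d>0$ and*
$$M=L_1U_1+\dots+L_{d-1}U_{d-1}+2L_dU_d.$$
*For $n$ in a set $I\subset\mathbb N$, let $z_n,\nu_n\in\mathbb R^d$, $\nu_n\ne0$, and $0<\eta_n\le L_d$. Assume that*
$$\langle z_n-z_m,\nu_n\rangle\ge\eta_n|\nu_n|\qquad(n,m\in I,\ n<m).$$
*Then the sets*
$$D_n=z_n+\{g\in M:\langle g,\nu_n\rangle>h_M(\nu_n)-\eta_n|\nu_n|\}$$
*are pairwise disjoint, and $\operatorname{vol}D_n\ge(\eta_n/d)^\kappa(L_2\cdots L_d)^{1/2}$. If also $|z_n(i)|\le L_i$ for all $n,i$, then*
$$\sum_{n\in I}\eta_n^\kappa\le K_d\,L_1(L_2\cdots L_d)^{1/2},\tag{2.1}$$
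*where $K_d$ depends only on $d$.*

*Proof.* If $m>n$, every $z\in z_m+M$ satisfies
$$\langle z-z_n,\nu_n\rangle\le h_M(\nu_n)-\eta_n|\nu_n|.$$
This proves disjointness.

Fix $n$ and put $\nu=\nu_n/|\nu_n|$ and $\eta=\eta_n/d$. Choose successively orthonormal vectors $f_2,\dots,f_d$ orthogonal to $\nu$, with $f_k\in U_k$. This is possible because $f_k$ is subject to $k-1$ linear conditions in a $k$-dimensional space. Let $g_k$ be the orthogonal projection of $\nu$ onto $\operatorname{span}U_k$, rescaled to length $L_k$ if it is nonzero. Then $g_k\perp f_k$, and $g_k$ maximizes $\langle\cdot,\nu\rangle$ on $L_kU_k$. Consider the points
$$g_1+\sum_{k=2}^d\Big(\Big(1-\frac\eta{L_k}\Big)g_k+\lambda_kf_k\Big)+(L_d-\lambda_1)\nu,$$
where $0<\lambda_1<\eta$ and $|\lambda_k|\le\sqrt{L_k\eta}$ for $k\ge2$. They belong to $M$, since $(L_k-\eta)^2+L_k\eta\le L_k^2$. Their inner products with $\nu$ exceed $h_M(\nu)-d\eta$. They fill a rectangular box of volume at least $\eta^\kappa(L_2\cdots L_d)^{1/2}$.

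Under the last assumption, all $D_n$ lie in $\prod_i[-(d+2)L_i,(d+2)L_i]$. Comparing volumes gives (2.1). □

We next describe the duality mapping of $\ell_s^d$, $1<s<\infty$. For $v\neq0$ it is given by
$$(Jv)(i)=\|v\|^{2-s}|v(i)|^{s-1}\operatorname{sgn}v(i).$$
Call a pair $(v,y)$ of distinct points *short* if $\max\{\|v-y\|,\|Jv-Jy\|\}<\|v\|/2$, and *long* otherwise.

**Lemma 2.2.** *Let $v\ne y$ in $\ell_s^d$, and put $a=Jv-Jy$ and $w=\langle v-y,a\rangle^{1/2}$.*

*(i) If $(v,y)$ is long, then $w\asymp\max\{\|v\|,\|y\|\}$.*

*(ii) If $(v,y)$ is short, then the numbers*
$$t_i=\max\Big\{\Big(\frac{|v(i)|}{\|v\|}\Big)^{s/2},\frac{w}{\|v\|}\Big\}$$
*belong to $]0,1]$, and*
$$|v(i)-y(i)|\lesssim w\,t_i^{2/s-1},\qquad |a(i)|\lesssim w\,t_i^{1-2/s}.$$

*Proof.* (i) The long pairs with $\max\{\|v\|,\|y\|\}=1$ form a compact set, on which $w$ is continuous and positive. The assertion follows by homogeneity.

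(ii) We may assume that $\|v\|=1$, so that $0<w<1/2$. We may also discard the coordinates in which both $v$ and $y$ vanish. Put $\Delta=v-y$ and $z=y+\lambda\Delta$ for $\lambda\in[0,1]$. Then $1/2\le\|z\|\le3/2$. Outside a finite set, the nondecreasing function $\lambda\mapsto\langle\Delta,Jz\rangle$ has derivative $(s-1)X+(2-s)Y^2$, where
$$X=\sum_i\Big(\frac{|z(i)|}{\|z\|}\Big)^{s-2}\Delta(i)^2,\qquad Y=\frac{\langle\Delta,Jz\rangle}{\|z\|}.$$
The Cauchy–Schwarz inequality gives $Y^2\le X$, so the derivative is at least $\min\{1,s-1\}X$.

Fix $i$ and let $m=\max\{|v(i)|,|y(i)|\}$. On an interval of length $1/4$ we have $m/2\le|z(i)|\le m$. Integration yields
$$m^{s-2}\Delta(i)^2\lesssim w^2.\tag{2.2}$$
Either $m\le2|v(i)|$, or $|\Delta(i)|\ge m/2$ and hence $m^s\lesssim w^2$. In both cases $m\lesssim t_i^{2/s}$.

If $t_i=w$, then $|\Delta(i)|\le2m\lesssim wt_i^{2/s-1}$. Otherwise $t_i^{2/s}=|v(i)|\le m$, so $m\asymp t_i^{2/s}$, and (2.2) gives the same estimate.

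Finally, $(Jv,Jy)$ is a short pair in the dual space, with the same $w$ and $t_i$. Applying the first estimate there gives the second. □

## 3. Residual estimates for the mappings of type (P)

For type (P), only the dimension and the diameter of the domain matter.

**Theorem 3.1.** *Let $E$ be a smooth Banach space, let $C\subset E$ have affine dimension $d$ and finite diameter $D$, and let $T:C\to E$ be of type (P). Every run satisfies*
$$\sum_{n=1}^\infty\|x_n-Tx_n\|^{(d+1)/2}\le KD^{(d+1)/2},$$
*where $K$ depends only on $d$. In particular, $N(\varepsilon)\le K(D/\varepsilon)^{(d+1)/2}$.*

*Proof.* For $m>n$, the inclusion $x_m\in H(x_n)$ reads
$$\langle x_n-x_m,J(x_n-Tx_n)\rangle\ge\varepsilon_n^2.$$
In particular, $\varepsilon_n\le D$. Choose an Auerbach basis $b_1,\dots,b_d$ of $\operatorname{span}(C-C)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $z_n$ be the coordinate vector of $x_n-x_1$, and put $\nu_n(i)=\langle b_i,J(x_n-Tx_n)\rangle$. Then
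$$|z_n(i)|\le D,\qquad |\nu_n|\le\sqrt d\,\varepsilon_n,\qquad \langle z_n-z_m,\nu_n\rangle\ge\varepsilon_n^2\quad(m>n).$$
Apply (2.1) to $I=\{n:\varepsilon_n>0\}$, with $L_i=D$ and $\eta_n=\varepsilon_n/\sqrt d$. □

## 4. Residual estimates for the mappings of types (Q) and (R)

For these types, a large residual may produce a shallow cut. In $\ell_p^d$ this happens near the coordinate hyperplanes, where there is also less room for cuts. The next theorem balances the two effects.

**Theorem 4.1.** *Let $E=\ell_p^d$, $1<p<\infty$, let $C\subset B_r$, and let $T:C\to E$ be of type (Q) or (R). Every run satisfies*
$$N(\varepsilon)\le K(r/\varepsilon)^{\alpha(p,d)}\qquad(0<\varepsilon\le r)$$
*and*
$$\sum_{n=1}^\infty V(Tx_n,x_n)^{(d+1)/4}\le Kr^{(d+1)/2},$$
*where $K$ depends only on $p$ and $d$.*

*Proof.* Let $1/p+1/q=1$. For type (Q), put $s=p$ and $(v_n,y_n)=(x_n,Tx_n)$. For type (R), put $s=q$ and $(v_n,y_n)=(Jx_n,JTx_n)$. With $J_s$ the duality mapping of $\ell_s^d$, set
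$$a_n=J_sv_n-J_sy_n,\qquad w_n=\langle v_n-y_n,a_n\rangle^{1/2}.$$
The residual $\varepsilon_n$ equals $\|v_n-y_n\|$ for type (Q) and $\|a_n\|$ for type (R). The cuts and the type of $T$ give, respectively,
$$\langle v_n-v_m,a_n\rangle\ge w_n^2\qquad(m>n),\tag{4.1}$$
$$\langle y_n-y_m,a_n-a_m\rangle\ge0.\tag{4.2}$$
Indices with $\varepsilon_n=0$ contribute nothing. We call any other index long or short according to the pair $(v_n,y_n)$.

*Step 1. Long indices.* Lemma 2.2(i) gives $\varepsilon_n\lesssim w_n$ and $|a_n|\lesssim w_n$. Taking $m=n+1$ in (4.1), we also get $w_n\lesssim r$. Thus (2.1) applies with $z_n=v_n$, $\nu_n=a_n$, $L_i=r$ and $\eta_n=cw_n$ for a small constant $c$. We obtain
$$\sum_{n\text{ long}}\varepsilon_n^\kappa\lesssim\sum_{n\text{ long}}w_n^\kappa\lesssim r^\kappa.\tag{4.3}$$
Since $\kappa\le\alpha(p,d)$, the long indices satisfy the required count.

*Step 2. Classes of short indices.* Let $\mathbb D=\{1,\frac12,\frac14,\dots\}$. For $\rho\in r\mathbb D$ and $\tau\in\mathbb D^d$, let $I(\rho,\tau)$ consist of the short indices with $\rho/2<\|v_n\|\le\rho$ whose numbers $t_i$ from Lemma 2.2 satisfy $\tau_i/2<t_i\le\tau_i$. On this class,
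$$\begin{aligned}|v_n(i)|&\le\rho\tau_i^{2/s},& w_n&\le\rho\tau_i,\\ |v_n(i)-y_n(i)|&\lesssim w_n\tau_i^{2/s-1},\qquad& |a_n(i)|&\lesssim w_n\tau_i^{1-2/s}.\end{aligned}\tag{4.4}$$
Put $z_n(i)=\tau_i^{1-2/s}v_n(i)$ and $\nu_n(i)=\tau_i^{2/s-1}a_n(i)$. This preserves the pairing in (4.1), and gives $|z_n(i)|\le\rho\tau_i$ and $|\nu_n|\lesssim w_n$. After ordering the coordinates, (2.1) yields
$$\sum_{n\in I(\rho,\tau)}w_n^\kappa\lesssim\rho^\kappa(\tau_1\cdots\tau_d)^{1/2}.\tag{4.5}$$
Summing geometric series and using (4.3), we find $\sum_nw_n^\kappa\lesssim r^\kappa$. As $V(Tx_n,x_n)+V(x_n,Tx_n)=2w_n^2$, this proves the second assertion.

*Step 3. The case $p\ne2+2/d$.* Since $1-2/q=2/p-1$, for both types (4.4) implies $\varepsilon_n\lesssim w_n\max_i\tau_i^{2/p-1}$. If $p\le2$, then $\varepsilon_n\lesssim w_n$ and we are done.

Let $p>2$ and write $t=\min_i\tau_i$. Then
$$\varepsilon_n\lesssim w_nt^{2/p-1}\le\rho t^{2/p}.\tag{4.6}$$
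The sum of $(\tau_1\cdots\tau_d)^{1/2}$ over all $\tau$ with minimum $t$ is $O(t^{1/2})$. By (4.5) and (4.6), the number of short indices with given $\rho,t$ and with $\varepsilon_n\ge\varepsilon$ is therefore at most a constant times
$$(\rho/\varepsilon)^\kappa t^\mu,\qquad \mu=\frac12-\kappa\Big(1-\frac2p\Big)=\frac{d+1}{p}-\frac d2.$$
If $p<2+2/d$, then $\mu>0$, and the sum over $t$ is $O((\rho/\varepsilon)^\kappa)$. If $p>2+2/d$, then $\mu<0$, but (4.6) restricts the sum to $t\gtrsim(\varepsilon/\rho)^{p/2}$. The sum is then at most a constant times
$$(\rho/\varepsilon)^{\kappa-p\mu/2}=(\rho/\varepsilon)^{pd/4}.$$
Summation over $\rho$ finishes both cases.

*Step 4. The case $p=2+2/d$.* Here every scale $t$ could contribute equally. We use (4.2) to show that the scales must share the available volume.

Subdivide the classes by the condition $\sigma/2<w_nt^{2/p-1}\le\sigma$, where $\sigma$ is an integer power of $2$. By (4.6), only $\sigma\gtrsim\varepsilon$ matters. It thus suffices to show that $O((\rho/\sigma)^\kappa)$ short indices have given $\rho$ and $\sigma$. By scaling we take $\rho=1$. Treating the finitely many orders of the coordinates separately, we also assume $\tau_1\ge\dots\ge\tau_d=t$. Put
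$$\omega_t=\sigma t^{1-2/p}=\sigma t^{1/(d+1)}.$$
For the indices in question, $\omega_t/2<w_n\le\omega_t$, and hence $\omega_t\le2t$.

By (4.4), the vector $b_n=(\tau_i^{2/s-1}a_n(i))_{i<d}$ satisfies $|b_n|\le K_0\omega_t$ for a constant $K_0$. Assign to $n$ the smallest $\beta\in\mathbb D$ such that
$$\beta\tau_{d-1}\ge t,\qquad |b_n|\le K_0\beta\omega_t.$$
Fix $\beta,\tau_1,\dots,\tau_{d-1}$, and let $I_t$ be the set of indices with these data and with $\tau_d=t$. Put $L_i=\beta\tau_i$ for $i<d$, and $L=L_{d-1}$. For $n\in I_t$, now define
$$z_n=S_tv_n,\qquad \nu_n=S_t^{-1}a_n,\qquad S_t=\operatorname{diag}\big(\beta\tau_1^{1-2/s},\dots,\beta\tau_{d-1}^{1-2/s},t^{1-2/s}\big).$$
A bar will denote deletion of the last coordinate. We have $|z_n(i)|\le L_i$ for $i<d$, $|z_n(d)|\le t$ and $|\nu_n|\lesssim\omega_t$. The minimality of $\beta$ gives
$$|\bar\nu_n|>K_0\omega_t/2\qquad\text{if }t\le L/2.\tag{4.7}$$

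Put $\theta_t=1+\sqrt t$. Apply Lemma 2.1 to $I_t$, with lengths $\theta_tL_1,\dots,\theta_tL_{d-1},t$ and with $\eta_n=c\omega_t$ for a small constant $c$. The resulting disjoint sets $D_n$ lie in the slab $|z(d)|\le3t$. Since $\omega_t^\kappa=\sigma^\kappa t^{1/2}$, each has volume at least a constant times $\sigma^\kappa t(L_2\cdots L_{d-1})^{1/2}$. Hence $G_t=\bigcup_{n\in I_t}\{\bar z:z\in D_n\}$ satisfies
$$\operatorname{vol}_{d-1}G_t\gtrsim(\#I_t)\,\sigma^\kappa(L_2\cdots L_{d-1})^{1/2}.\tag{4.8}$$
All the sets $G_t$ lie in one box of volume $O(L_1\cdots L_{d-1})$.

We claim that each point belongs to $O(\log(2/L))$ of these sets. Suppose that $t'<t\le L/2$, $n\in I_t$, $m\in I_{t'}$, and that the projections of $D_n$ and $D_m$ meet. Let $h$ be the support function of $M_0=\sum_{i<d}L_iU_i$ in $\mathbb R^{d-1}$, so that $L|\nu|\le h(\nu)\le d|\nu|$. By the definition of $D_n$ and $D_m$, there are $g,g'\in M_0$ with
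$$\bar z_n-\bar z_m=\theta_{t'}g'-\theta_tg+O(t),$$
$$\langle g,\bar\nu_n\rangle\ge h(\bar\nu_n)-O(t\omega_t),\qquad \langle g',\bar\nu_m\rangle\ge h(\bar\nu_m)-O(t\omega_t).$$
Consequently,
$$\langle\bar z_n-\bar z_m,\bar\nu_n-\bar\nu_m\rangle\le-(\theta_t-\theta_{t'})\big(h(\bar\nu_n)-h(\bar\nu_m)\big)+O(t\omega_t).\tag{4.9}$$

The left side equals $\sum_{i<d}(v_n(i)-v_m(i))(a_n(i)-a_m(i))$. By (4.4), replacing $v$ by $y$ changes this sum by $O(\omega_t^2)=O(t\omega_t)$. Adding the term $i=d$ also changes it by $O(t\omega_t)$, because
$$|y_n(d)|+|y_m(d)|\lesssim t^{2/s},\qquad |a_n(d)|+|a_m(d)|\lesssim\omega_tt^{1-2/s}.$$
For the last estimate, note that $\omega_tt^{1-2/s}=\sigma t^{2-2/p-2/s}$ is nondecreasing in $t$ for both $s=p$ and $s=q$. Thus (4.2) bounds the left side of (4.9) from below by $-O(t\omega_t)$. Since $\theta_t-\theta_{t'}\gtrsim\sqrt t$, we obtain
$$h(\bar\nu_n)\le h(\bar\nu_m)+O(\sqrt t\,\omega_t).$$
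Together with (4.7), this gives
$$L\lesssim(t'/t)^{1/(d+1)}+\sqrt t.$$
For a small constant $c_0$, it follows that $t'/t\gtrsim L^{d+1}$ whenever $t\le c_0L^2$. Therefore a point lies in $O(\log(2/L))$ sets $G_t$ with $t\le c_0L^2$. Only $O(\log(2/L))$ other values of $t$ exist, so the claim holds.

By the claim and (4.8),
$$\sum_t\#I_t\lesssim\sigma^{-\kappa}(L_1\cdots L_{d-1})^{1/2}\log(2/L)\lesssim\sigma^{-\kappa}(\beta\tau_1\cdots\tau_{d-1})^{1/4}.$$
Summing over $\beta,\tau_1,\dots,\tau_{d-1}\in\mathbb D$ gives $O(\sigma^{-\kappa})$, as required. □

## 5. Optimality of the estimates

The preceding theorems count all large residuals. We now show that the same number of steps, up to a constant, can pass before the first small residual appears.

**Theorem 5.1.** *Consider either of the following settings:*

*(a) type (P) in a smooth and strictly convex $d$-dimensional space, with $\alpha=(d+1)/2$;*

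*(b) type (Q) or type (R) in $\ell_p^d$, $1<p<\infty$, with $\alpha=\alpha(p,d)$.*

*For every $\delta>0$ there is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are a mapping $T:B_1\to E$ of the given type with a fixed point, a point $u$, and a run with errors $\delta_n\le\delta$, $\delta_n\to0$, such that*
$$\varepsilon_n\ge\varepsilon\quad(1\le n\le c\varepsilon^{-\alpha}),\qquad \sum_{n=1}^\infty\varepsilon_n^\gamma=\infty\quad(0<\gamma<\alpha).$$
*The mapping is the restriction of a resolvent of the subdifferential of a convex function.*

*Proof.* We carry out three constructions together. In Case 1, the space is that of (a), identified with $\mathbb R^d$. In Cases 2 and 3, it is $\ell_s^d$, with $s$ to be chosen at the end. Put $Z=\mathbb R^d$ in Cases 1 and 2, and $Z=\{y:y(1)=0\}$ in Case 3. Let $k=\dim Z$.

Fix $u\in Z$ of norm $1/2$ whose last $k$ coordinates are nonzero. For $y\in Z$, write the last $k$ coordinates of $y-u$ as $(\xi(y),\zeta(y))\in\mathbb R^{k-1}\times\mathbb R$, and put
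$$\varphi(y)=\zeta(y)+\tfrac12|\xi(y)|^2.$$
For $\eta>0$, let $a(y,\eta)$ be the functional whose last $k$ coordinates are $\eta(\xi(y),1)$ and, in Case 3, whose first coordinate is $\eta^{2-2/s}$. For $y,y'\in Z$ we have
$$\langle y'-y,a(y',\eta)\rangle=\eta\Big(\varphi(y')-\varphi(y)+\tfrac12|\xi(y')-\xi(y)|^2\Big).\tag{5.1}$$
Define
$$x(y,\eta)=\begin{cases}y+J^{-1}a(y,\eta)&\text{in Case 1},\\ J^{-1}(Jy+a(y,\eta))&\text{in Cases 2 and 3}.\end{cases}$$
Then $x(y,\eta)\to u$ as $(y,\eta)\to(u,0)$.

Let $y$ be near $u$ and let $\eta$ be small. In Cases 1 and 2,
$$\|x(y,\eta)-y\|\asymp\|a(y,\eta)\|\asymp\eta.\tag{5.2}$$
In Case 2 this holds because $J$ is a diffeomorphism near $u$. In Case 3, the formula for $J^{-1}$ shows that the first coordinate of $x(y,\eta)-y$ is comparable to $\eta^{2/s}$. Near $Ju$, the other coordinates of $J^{-1}b$ are smooth functions of $|b(1)|^{s/(s-1)},b(2),\dots,b(d)$. Adding $a(y,\eta)$ to $Jy$ changes the first of these variables by $\eta^2$ and the others by $O(\eta)$. Hence the other coordinates of $x(y,\eta)-y$ are $O(\eta)$. In Case 3 we also have
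$$\|x(y,\eta)-y\|\gtrsim\eta^{2/s},\qquad \|a(y,\eta)\|\ge\eta^{2-2/s}.\tag{5.3}$$
In all three cases, these estimates give a constant $K$ such that
$$\langle x(y,\eta)-y,a(y',\eta')\rangle\le K\eta'^2\tag{5.4}$$
whenever $y,y'\in Z$ are near $u$, $\eta'$ is small, and $0<\eta\le\eta'$.

Choose a small $\sigma_0>0$ and any $\eta_0\in\,]0,\sigma_0/K]$. Put $\sigma_j=4^{-j}\sigma_0$ and $\eta_j=4^{-j^2}\eta_0$, so that $K\eta_j\le\sigma_j$. Let $\chi$ be the continuous function that vanishes on $]-\infty,0]$, has slope $\eta_j$ on $]\sigma_j,4\sigma_j[$ for $j\ge1$, and has slope $\eta_0$ on $]\sigma_0,\infty[$. It is convex and nondecreasing.

Define $f=\chi\circ\varphi$ on $Z$ and $f=+\infty$ elsewhere. This is a proper lower semicontinuous convex function, and $u$ minimizes it. Let $T$ be the resolvent $P_1$ of $\partial f$ in Case 1, and its resolvent $Q_1$ otherwise.

For $j\ge0$, let the $j$th block consist of the points $y\in Z$ with
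$$\varphi(y)\in K\eta_j\mathbb Z\cap[2\sigma_j,3\sigma_j],\qquad \xi(y)\in\sqrt{2K\eta_j}\,\mathbb Z^{k-1}\cap[0,\sigma_j]^{k-1}.$$
Since $(\xi,\varphi)$ are coordinates on $Z$, this block is finite and has at least
$$\sigma_j^k(2K\eta_j)^{-(k+1)/2}\tag{5.5}$$
points. List all these points as $y_1,y_2,\dots$ in nonincreasing order of $\varphi$. If $y_n$ is in block $j$, put $a_n=a(y_n,\eta_j)$ and $x_n=x(y_n,\eta_j)$. Then $a_n\in\partial f(y_n)$, so $Tx_n=y_n$.

Block $j$ lies within $O(\sigma_j)$ of $u$. Thus $x_n\to u$. We fix $\sigma_0$ so small, independently of $\eta_0$, that the estimates above apply, $x_n\in B_1$, and $\delta_n:=V(x_n,u)\le\delta$ for all $n$.

Let $m>n$, with $y_n$ in block $j$. Then
$$\varphi(y_n)-\varphi(y_m)+\tfrac12|\xi(y_n)-\xi(y_m)|^2\ge K\eta_j.$$
Within one block this follows from the spacing of the grid. For different blocks, the difference of the values of $\varphi$ is at least $\sigma_j$. By (5.1) and (5.4),
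$$\langle Tx_n-x_m,a_n\rangle=\langle y_n-y_m,a_n\rangle-\langle x_m-y_m,a_n\rangle\ge0.$$
Hence $\{x_n\}$ is a run. Since $V\ge0$, it has errors $\{\delta_n\}$.

For (a), use Case 1. For (b), use Case 2 if $p\le2+2/d$ and Case 3 otherwise. For type (Q), take $s=p$. For type (R), take $s=p/(p-1)$ and transfer the run to $\ell_p^d$ by duality; its residuals become $\|a_n\|$.

By (5.2) and (5.3), the residuals in block $j$ are at least $c_1\eta_j^\beta$ for a constant $c_1>0$, where $\beta=1$ in Cases 1 and 2, and $\beta=2/p$ in Case 3. In each case $(k+1)/2=\alpha\beta$. Choosing $\eta_0$ with $c_1\eta_0^\beta=\varepsilon$ and applying (5.5) to block $0$ proves the first assertion.

If $0<\gamma<\alpha$, block $j$ contributes at least a constant times $\sigma_j^k\eta_j^{-\beta(\alpha-\gamma)}$ to $\sum_n\varepsilon_n^\gamma$. This quantity tends to infinity, which proves the second assertion. □

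In these examples $u$ is a fixed point, so an exact projection would give $x_2=u$. The delay is caused entirely by the errors.

## 6. Deduced results

In a Hilbert space, all three types coincide with firm nonexpansiveness. If $C$ is closed and convex and the projections are exact, then for $n\ge2$,
$$\varepsilon_n^2\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}-u\|^2-\|x_n-u\|^2.$$
This gives the familiar square summability of the residuals when $F(T)\ne\varnothing$. Since $(d+1)/2\le2$ exactly when $d\le3$, Theorems 3.1 and 5.1 determine when this property survives arbitrary errors.

**Corollary 6.1.** *In Euclidean dimension $2$ or $3$, every run for a firmly nonexpansive mapping on a bounded set has square-summable residuals. In every dimension $d\ge4$ this can fail, even if the mapping has a fixed point and the errors tend to zero.*

Finally, consider a maximal monotone operator $A$. Each evaluation of a resolvent supplies an element of its graph:
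$$\lambda^{-1}J(x_n-P_\lambda x_n)\in AP_\lambda x_n,\qquad \lambda^{-1}(Jx_n-JQ_\lambda x_n)\in AQ_\lambda x_n.$$
A natural stopping test asks that the functional on the left have norm less than $\varepsilon$.

**Corollary 6.2.** *Let $E=\ell_p^d$, where $1<p<\infty$ and $1/p+1/q=1$. Fix $\lambda>0$ and an error tolerance $\delta>0$. Consider all maximal monotone operators with a zero in $B_1$, and all runs on $B_1$ with errors at most $\delta$. As $\varepsilon\to0$, the worst-case number of steps needed to pass the stopping test has order $\varepsilon^{-(d+1)/2}$ for $P_\lambda$ and order $\varepsilon^{-\alpha(q,d)}$ for $Q_\lambda$. In particular, $P_\lambda$ has the strictly better order exactly when $p<2(d+1)/(d+2)$.*

*Proof.* For $P_\lambda$, the tested norm is $\varepsilon_n/\lambda$, and Theorem 3.1 applies. For $Q_\lambda$, it is $\lambda^{-1}$ times the residual of the run $\{Jx_n\}$ of type (R) in $\ell_q^d$, and Theorem 4.1 applies. The lower bounds follow from the constructions of Theorem 5.1 with $A=\lambda^{-1}\partial f$. The last condition is equivalent to $q>2+2/d$. □

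## References

[1] K. Aoyama, F. Kohsaka and W. Takahashi, *Three generalizations of firmly nonexpansive mappings: Their relations and continuity properties*, J. Nonlinear Convex Anal., **10** (2009), 131–147.

[2] E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J., **16** (1975), 852–853.

[3] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, **10** (1974), 227–236.

[4] T. Ibaraki, *Shrinking projection method with allowable ranges for nonlinear mappings of firmly nonexpansive type*, Appl. Anal. Discrete Math., **19** (2025), 559–576.

[5] T. Ibaraki and S. Kajiba, *A shrinking projection method for generalized firmly nonexpansive mappings with nonsummable errors*, Josai Math. Monogr., **11** (2018), 105–120.

[6] T. Ibaraki and Y. Kimura, *Approximation of a fixed point of generalized firmly nonexpansive mappings with nonsummable errors*, Linear Nonlinear Anal., **2** (2016), 301–310.

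[7] T. Ibaraki and S. Saejung, *On shrinking projection method for cutter type mappings with nonsummable errors*, J. Inequal. Appl., **2023**:92 (2023).

[8] J. E. Kelley, Jr., *The cutting-plane method for solving convex programs*, J. Soc. Indust. Appl. Math., **8** (1960), 703–712.

[9] Y. Kimura, *Approximation of a fixed point of nonexpansive mapping with nonsummable errors in a geodesic space*, Proceedings of the 10th International Conference on Fixed Point Theory and Its Applications, 2012, 157–164.

[10] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286.

[11] Y. Takeuchi, *Shrinking projection method with allowable ranges*, J. Nonlinear Anal. Optim., **10** (2019), 83–94.
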